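# An Interchange Approach to Multi-Threshold PHY Configuration over Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with Poisson arrivals and a finite buffer chooses a slow or a fast operating point for each packet, so as to maximize discounted throughput. Shifrin, Menasché, Cohen, Gurewitz and Goeckel established a threshold rule for exponential transmission times on a fixed channel. They left open whether one threshold per channel state is optimal on a Gilbert–Elliott channel. We prove this multi-threshold property in two settings, for an observed channel that moves once per transmission and for arbitrary loss probabilities. The first is any finite Markov channel, with transmission time laws that do not depend on the channel state and are ordered in likelihood ratio. The second is any two-state channel with nonnegative correlation, with state-dependent laws such that the slow time is the fast time plus an independent delay. This includes exponential and deterministic times with arbitrary state-dependent rates. Without restrictions the property is false. We give counterexamples with exponential times on a negatively correlated two-state channel and on a three-state channel.

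## I. Introduction

A wireless transmitter can lower the loss probability of a packet by spending more time on it. Meanwhile new packets arrive, and they are dropped if the buffer fills. The best physical layer (PHY) setting therefore depends on both the backlog and the channel. One would like to know when this dependence can be described by a single backlog threshold for each channel state.

Shifrin et al. [1] formulated the problem as a semi-Markov decision process (SMDP) with general transmission times and a Markov channel. Their main theorem gives a threshold policy when the channel is fixed and the times are exponential. For Gilbert–Elliott channels with deterministic or uniform times they found *multi-threshold* policies numerically, and they posed the optimality of such policies as an open problem.

The argument of [1] uses concavity of the value function in the backlog, which is lost when the channel varies. For example, suppose that arrivals are rare and the present channel state loses every packet. Then the first buffered packet is almost worthless, while the second may meet a good channel. We therefore work directly with the difference between the two operating points, and study the effect of interchanging two consecutive transmissions.

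### A. Main contribution

**Arbitrary Markov channels:** A multi-threshold policy is optimal on every finite Markov channel if the two transmission time laws are state-independent and ordered in likelihood ratio. A weaker ordering suffices, and a state-dependent overhead may be added. This covers the Gilbert–Elliott experiments of [1], where only the loss probabilities vary. For exponential times, the fast rate may also depend on the state.

**Gilbert–Elliott channels with state-dependent times:** On a two-state channel with nonnegative correlation, both laws may depend on the state. We require only that, in each state, the slow time be distributed as the fast time plus an independent delay.

**Counterexamples:** In full generality the question of [1] has a negative answer, already for two channel states, exponential times and a buffer of size four. Moreover, any two distinct slow exponential rates give a counterexample on a three-state channel.

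### B. Related work

The closest result is Theorem 1 of [1]. The journal version [2] likewise announces a threshold theorem for exponential times. We use no result of these papers.

The choice among service time laws in an M/G/1 queue without a random environment is classical. See Schassberger [3] for a finite waiting room, and Tijms [4], Gallisch [5], and Stidham and Weber [6]. Our Proposition 1, a by-product for memoryless channels, is close to this line of work.

In a Markov environment, Kumar, Lewis and Topaloglu [7] prove monotonicity of optimal service rates. Their service requirements are exponential, the rate can be changed during a service, and the value function is convex. Ding, Sadeghi and Kennedy [8] study monotone adaptive modulation over Markov channels in slots of fixed length. In our model, the action fixes the duration of a transmission that cannot be interrupted.

Propagating inequalities through value iteration is a standard method [9]. Interchanging two decisions and splitting the advantage of one action into positive and negative parts is an idea from two-armed bandits [10]. Here the interchange leaves error terms at the empty and full buffer, which must be controlled. For state-dependent times we also need a maximum principle and a continuation argument.

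## II. System model and metrics

We use the model of [1].

**1) Arrival process.** Packets arrive as a Poisson process of rate $\lambda>0$. The buffer holds $B\ge2$ packets, including the one being sent. Arrivals to a full buffer are lost.

**2) Channel states and dynamics.** The channel state $h$ lies in a finite set $H$ and is observed before each transmission. After each transmission it takes one step according to a stochastic matrix $P$, independently of everything else. It does not move while the transmitter is idle. An observed Markov packet size can be included in $h$. A Gilbert–Elliott channel has $H=\{1,2\}$, and it has *nonnegative correlation* if $P(1,2)+P(2,1)\le1$.

**3) Operating points and transmission times.** Whenever the transmitter is free and a packet is present, it selects $u\in\{a,b\}$, where $a$ is the slow point and $b$ the fast one. In state $h$, the transmission takes an independent time $S_{u,h}$ that is not almost surely zero. The packet then leaves and earns the expected reward $r_{u,h}=1-p_{u,h}$, where $p_{u,h}$ is its loss probability. Our proofs allow any rewards $r_{u,h}\ge0$.

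Throughout, a *time* is a finite nonnegative random variable. All sums of times have independent terms.

**4) Performance criterion.** We maximize the expected total reward, discounted at rate $\gamma>0$. A *multi-threshold policy* is specified by integers $t_h$. With $n$ packets present in state $h$, it selects $a$ if $n\le t_h$ and $b$ otherwise.

## III. SMDP-based formulation

Put $\theta=\lambda+\gamma$ and $\rho=\lambda/\theta<1$. For a function $f$ on $\{0,\dots,B-1\}$, define the arrival and departure operators

$$
(Zf)(j)=\rho f(\min\{j+1,B-1\}),\qquad
(Df)(n)=\begin{cases}\rho f(0),&n=0,\\ f(n-1),&n\ge1.\end{cases}
$$

For a time $S$, let

$$
\pi_k(S)=\mathbb E\Big[e^{-\theta S}\frac{(\theta S)^k}{k!}\Big],\qquad T[S]=\sum_{k\ge0}\pi_k(S)Z^k .
$$

If $N(S)$ is the number of arrivals during $S$, then

$$
(T[S]f)(j)=\mathbb E\big[e^{-\gamma S}f(\min\{j+N(S),B-1\})\big].
$$

The operators $T[S]$ commute and satisfy $T[S+S']=T[S]T[S']$. They preserve nonnegativity and monotonicity.

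Let $V(n,h)$ be the optimal value when a departure leaves $n$ packets and the next transmission will see state $h$. Let $Q_u(j,h)$ be the value of selecting $u$ with $j=n-1$ packets waiting behind the one to be sent. With $c_{u,h}=r_{u,h}\mathbb E e^{-\gamma S_{u,h}}$, the Bellman equations are

$$
\begin{aligned}
U(\cdot,h)&=\sum_{h'}P(h,h')V(\cdot,h'),\\
Q_u(\cdot,h)&=c_{u,h}+T[S_{u,h}]\,U(\cdot,h),\\
V(\cdot,h)&=D\max_u Q_u(\cdot,h).
\end{aligned}\tag{1}
$$

A stationary policy is optimal from all initial states exactly when it attains the maxima [11, Ch. 11]. Define the *advantage of the fast point* by

$$
\psi(j,h)=Q_b(j,h)-Q_a(j,h).
$$

If every $\psi(\cdot,h)$ is nondecreasing, then the multi-threshold policy with $t_h=\#\{j\le B-2:\psi(j,h)<0\}$ is optimal.

**Continuity.** Starting with at most $B-1$ packets, the $B$-th transmission cannot end before the first new arrival. The expected discount factor at that arrival is $\rho$. Hence the $B$-th iterate of the Bellman operator is a contraction of modulus $\rho$ in the maximum norm, even if some transmission times are zero. It follows that value iteration converges. Also, for fixed $\lambda,\gamma,B$, the solution of (1) is continuous in $P$, in the rewards, and in the laws under weak convergence. This continuity extends to zero transmission times.

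**Two identities.** Write $\Delta f(j)=f(j+1)-f(j)$ for $j\le B-2$, and $\Delta f(j)=0$ for $j\ge B-1$. Then

$$
\Delta(T[S]f)(j)=\sum_{k\ge0}\pi_k(S)\rho^k\,\Delta f(j+k),\qquad \sum_{k\ge0}\pi_k(S)\rho^k=\mathbb E e^{-\gamma S}. \tag{2}
$$

If $S\le_{\rm st}S'$ in the usual stochastic order, summation by parts gives

$$
T[S]-T[S']=\sum_{k\ge0}M_kZ^k(I-Z),\qquad M_k=\sum_{i\le k}\big(\pi_i(S)-\pi_i(S')\big)\ge0. \tag{3}
$$

Here $M_k\ge0$ because a Poisson distribution function decreases in its mean.

## IV. Structure of optimal policies

Call a pair of times $(Y_a,Y_b)$ *regular* if $Y_b\le_{\rm st}Y_a$ and

$$
d_k:=\pi_0(Y_b)\pi_k(Y_a)-\pi_0(Y_a)\pi_k(Y_b)\ge0\qquad\text{for all }k\ge1. \tag{4}
$$

Every pair $(X,0)$ is regular. So is every pair ordered in *likelihood ratio*, meaning that its densities with respect to some measure $\nu$ satisfy $g_a(t)g_b(s)\ge g_a(s)g_b(t)$ for $s<t$. Indeed, this order implies the stochastic order [12, Sec. 1.C], and

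$$
d_k=\frac{\theta^k}{k!}\iint_{s<t}(t^k-s^k)e^{-\theta(s+t)}\big[g_a(t)g_b(s)-g_a(s)g_b(t)\big]\,\nu(ds)\,\nu(dt)\ge0 .
$$

Our main result is the following.

**Theorem 1.** *Suppose that one of the following conditions holds.*

*(i) The channel is arbitrary, and $S_{u,h}\overset{d}{=}O_h+Y_u$. Here $(Y_a,Y_b)$ is a regular pair that does not depend on $h$, and the $O_h$ are arbitrary times.*

*(ii) The channel is arbitrary, $S_{a,h}$ is exponential with a rate $\mu_a$ that does not depend on $h$, and $S_{b,h}$ is exponential with any rate $\mu_{b,h}>\mu_a$.*

*(iii) The channel is a Gilbert–Elliott channel with nonnegative correlation, and $S_{a,h}\overset{d}{=}S_{b,h}+X_h$ for some times $X_1,X_2$.*

*Then, for all rewards and buffer sizes, $\psi(\cdot,h)$ is nondecreasing for every $h$. In particular, a multi-threshold policy is optimal.*

A time $L$ is *self-decomposable* if for every $c\in(0,1)$ there is a time $L_c$ with $L\overset{d}{=}cL+L_c$. Constant, exponential, gamma, lognormal and Pareto times have this property [13].

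**Corollary 1.** *A multi-threshold policy is optimal in the following cases.*

*(a) The channel is arbitrary, and the two laws are state-independent and ordered in likelihood ratio. This includes $S_{u,h}=L/\mu_u$ with $\mu_a<\mu_b$ and $L$ constant, exponential or uniform.*

*(b) The channel is a Gilbert–Elliott channel with nonnegative correlation, and $S_{u,h}=L/\mu_{u,h}$, with $L$ self-decomposable and any rates $\mu_{a,h}<\mu_{b,h}$.*

*In both cases, if the mean transmission times are finite, a multi-threshold policy also maximizes the long-run throughput per unit time.*

When the channel has no memory, the stochastic order suffices.

**Proposition 1.** *Suppose that all rows of $P$ are equal, and allow any finite number of operating points with arbitrary state-dependent laws. Then $U$ is concave in the backlog, and $Q_v(\cdot,h)-Q_u(\cdot,h)$ is nondecreasing whenever $S_{v,h}\le_{\rm st}S_{u,h}$. It is strictly increasing if these two laws differ and all rewards are positive.*

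On a fixed channel $U=V$, so this also proves the concavity seen numerically in [1] for deterministic and uniform times.

For the proofs, let $\mathcal S$ be the set of functions $f$ on $\{0,\dots,B-1\}$ such that

1. $f\ge0$;
2. $f$ is nondecreasing;
3. $f\ge Zf$.

This is a closed convex cone that contains the nonnegative constants. It is preserved by pointwise maxima and by $Z$, hence by every $T[S]$. It is also preserved by $D$. Indeed, properties 1 and 2 for $Df$ are immediate. Property 3 is an equality at $0$, is inherited from $f$ at $1,\dots,B-2$, and follows from $Df\ge0$ at $B-1$. Value iteration from zero therefore shows that $V(\cdot,h)$ and $U(\cdot,h)$ always belong to $\mathcal S$.

We need two lemmas, which are proved in the Appendix.

**Lemma 1 (interchange).** *Let $(Y_a,Y_b)$ be regular and let $c_a,c_b\ge0$. Put $T_u=T[Y_u]$ and $K=T_b-T_a$. If $f\in\mathcal S$ and $Kf$ is nondecreasing, then*

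$$
KD\max\{c_a+T_af,\;c_b+T_bf\}
$$

*is nondecreasing.*

**Lemma 2 (maximum principle).** *For any channel and any finite set of operating points, the sequence $m_j=\max_h\Delta U(j,h)$ is nonincreasing. If all rewards are positive, then $m_j>0$ for $j\le B-2$.*

*Proof of Theorem 1.* **Cases (i) and (ii).** In both cases we can write $S_{u,h}\overset{d}{=}O_h+Y_{u,h}$, where each pair $(Y_{a,h},Y_{b,h})$ is regular and each operator

$$
K_h=T[Y_{b,h}]-T[Y_{a,h}]
$$

is a positive multiple of one operator $K$. In case (i) this is the hypothesis.

In case (ii), take $O_h=S_{b,h}$ and $Y_{b,h}=0$. Let $Y_{a,h}$ be zero with probability $q_h=\mu_a/\mu_{b,h}$, and exponential of rate $\mu_a$ otherwise. The decomposition follows from the Laplace transform identity

$$
\frac{\mu_{b,h}}{\mu_{b,h}+s}\Big(q_h+(1-q_h)\frac{\mu_a}{\mu_a+s}\Big)=\frac{\mu_a}{\mu_a+s},
$$

and $K_h=(1-q_h)\big(I-T[\mathrm{Exp}(\mu_a)]\big)$.

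Consider the closed convex cone

$$
\mathcal S_K=\{f\in\mathcal S: Kf\text{ is nondecreasing}\}.
$$

Suppose that a value iterate lies in $\mathcal S_K$ in every channel state. Then so does its average $U(\cdot,h)$. So does $f=T[O_h]U(\cdot,h)$, because $K$ commutes with $T[O_h]$. By Lemma 1, applied to $f$ and the pair $(Y_{a,h},Y_{b,h})$, the next iterate lies in $\mathcal S_K$ as well.

Starting from zero and passing to the limit, we obtain $U(\cdot,h)\in\mathcal S_K$ for the solution of (1). Hence

$$
\psi(\cdot,h)=c_{b,h}-c_{a,h}+T[O_h]K_hU(\cdot,h)
$$

is nondecreasing.

**Case (iii).** By continuity, we may assume that all rewards are positive. Fix $h$, and let $h'$ be the other state. If $X_h=0$ almost surely, then $\psi(\cdot,h)$ is constant. Otherwise put

$$
K=I-T[X_h],\qquad \chi=\mathbb Ee^{-\gamma X_h}<1.
$$

Since $\psi(\cdot,h)=c_{b,h}-c_{a,h}+T[S_{b,h}]KU(\cdot,h)$, it suffices to show that $KU(\cdot,h)$ is nondecreasing.

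Let $\Pi$ be the matrix with all entries $1/2$, and put $P_s=sP+(1-s)\Pi$ for $0\le s<1$. These channels have positive entries and nonnegative correlation. Write $V_s,U_s$ for the corresponding solutions of (1), and define

$$
E=\{s\in[0,1): KU_s(\cdot,h)\text{ is nondecreasing}\}.
$$

By continuity, $E$ is closed in $[0,1)$.

Let $m_j$ be the sequence of Lemma 2 for the channel $P_s$. By (2) and that lemma, for either state $g$ and every $j\le B-2$,

$$
\Delta U_s(j,g)=m_j\quad\Longrightarrow\quad \Delta(KU_s)(j,g)\ge(1-\chi)m_j>0. \tag{5}
$$

The function $U_0$ does not depend on the channel state, so (5) shows that $0\in E$.

Now let $s\in E$. Lemma 1, with the regular pair $(X_h,0)$ and $f=T[S_{b,h}]U_s(\cdot,h)$, shows that $KV_s(\cdot,h)$ is nondecreasing. Comparing the coefficients of $V_s(\cdot,h)$ and $V_s(\cdot,h')$ gives

$$
U_s(\cdot,h)=(1-\beta)V_s(\cdot,h)+\beta U_s(\cdot,h'),\qquad \beta=\frac{P_s(h,h')}{P_s(h',h')}\in(0,1]. \tag{6}
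$$

The inequality $\beta\le1$ is exactly the condition of nonnegative correlation.

Fix $j\le B-2$. If $h$ attains the maximum $m_j$, then $\Delta(KU_s)(j,h)>0$ by (5). Otherwise $h'$ attains it, and (5) and (6) give

$$
\Delta(KU_s)(j,h)\ge\beta\,\Delta(KU_s)(j,h')>0.
$$

Thus $KU_s(\cdot,h)$ is *strictly* increasing for every $s\in E$. These finitely many strict inequalities persist near $s$, so $E$ is also open in $[0,1)$. Hence $E=[0,1)$, and letting $s\uparrow1$ completes the proof. ∎

*Proof of Corollary 1.* Part (a) is case (i) with $O_h=0$. Part (b) is case (iii) with $X_h=L_c/\mu_{a,h}$, where $c=\mu_{a,h}/\mu_{b,h}$.

These hypotheses hold for every $\gamma$, and there are finitely many multi-threshold policies. So one of them is optimal along a sequence $\gamma_i\downarrow0$.

Fix an initial state, and let $R(t)$ be the expected reward of a policy up to time $t$. Its discounted value is $J_\gamma=\gamma\int_0^\infty e^{-\gamma t}R(t)\,dt$. The chosen policy defines a finite Markov renewal reward process with finite mean sojourn times. For this policy, $R(t)/t$ therefore tends to a limit $g$, and so does $\gamma J_\gamma$. For any other policy,

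$$
\liminf_{t\to\infty}\frac{R(t)}{t}\le\liminf_{i\to\infty}\gamma_iJ_{\gamma_i}\le g .\qquad∎
$$

*Proof of Proposition 1.* Here $U$ does not depend on $h$. Thus $\Delta U(j)=m_j$, and $U$ is concave by Lemma 2. It follows that

$$
(I-Z)U=(1-\rho)U-\rho\,\Delta U
$$

is nondecreasing, and strictly increasing if all rewards are positive. Now apply (3). If the two laws differ, then $M_0=\mathbb Ee^{-\theta S_{v,h}}-\mathbb Ee^{-\theta S_{u,h}}>0$, which gives strictness. ∎

## V. Counterexamples

We now show that case (iii) of Theorem 1 extends neither to negative correlation nor to three states. A channel on ordered states is *stochastically monotone* if the rows of $P$ increase in the stochastic order. For two states, this is the same as nonnegative correlation.

**Theorem 2.** *The following instances exist, each with all entries of $P$ positive and with $0<p_{a,h}<p_{b,h}<1$ for all $h$.*

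*(i) A Gilbert–Elliott channel with $B=4$ and exponential times of rates $\mu_{a,h}<\mu_b$, such that in one state the unique optimal actions at $n=1,2,3$ are $a,b,a$.*

*(ii) For any two almost surely positive times $X,X'$ with different laws, a stochastically monotone three-state channel on which no multi-threshold policy is optimal. The times are $S_{b,h}=\varepsilon$ and $S_{a,h}=\varepsilon+X_h$, with a constant $\varepsilon>0$ and $X_h\in\{X,X'\}$. If $X$ and $X'$ are exponential, one may instead take $S_{a,h}=X_h$ and $S_{b,h}$ exponential with a common larger rate.*

Theorem 1(ii) and Theorem 2(ii) together give an exact criterion.

**Corollary 2.** *Let $\mathcal M$ be a nonempty set of positive rates. A multi-threshold policy is optimal in every instance with exponential times, $\mu_{a,h}\in\mathcal M$ and $\mu_{b,h}>\mu_{a,h}$, if and only if $\mathcal M$ has one element.*

*Proof of Theorem 2.* We construct limiting instances with $S_{b,h}=0$, deterministic channel transitions and $r_{a,h}\ge r_{b,h}\ge0$. In each, the relevant values of $\psi$ have strict signs. Scaling all rewards does not change these signs. By the continuity noted in Section III, they also survive the following small changes:

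- replacing zero times by short ones of the stated form;
- mixing $P$ with the uniform stochastic matrix, which preserves stochastic monotonicity;
- perturbing the scaled rewards so that $0<r_{b,h}<r_{a,h}<1$.

**(i)** Let $\lambda=\gamma=1$ and $B=4$, and let the channel alternate between states 1 and 2. Take

$$
\mu_{a,1}=4,\quad \mu_{a,2}=\tfrac14,\quad r_{a,1}=\tfrac{133}{4},\quad r_{b,1}=0,\quad r_{b,2}=66.
$$

The reward $r_{a,2}$ is chosen below. We verify that the first two rows of the following table solve (1).

| $j$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $V(j,1)$ | 49 | 98 | 152 | 165 |
| $V(j,2)$ | 76 | 152 | 164 | 218 |
| $Q_a(j,1)$ | 98 | 151 | 165 | 201 |
| $Q_b(j,1)$ | 76 | 152 | 164 | 218 |
| $Q_b(j,2)$ | 115 | 164 | 218 | 231 |

The last two rows are $Q_b(\cdot,1)=V(\cdot,2)$ and $Q_b(\cdot,2)=66+V(\cdot,1)$. The third row follows by conditioning on the first arrival or completion:

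$$
5Q_a(3,1)=133+4V(3,2),\qquad 6Q_a(j,1)=133+4V(j,2)+Q_a(j+1,1)\quad(j\le2).
$$

Since $\rho=1/2$, equation (1) holds in state 1.

In state 2 we have $\mathbb Ee^{-\gamma S_{a,2}}=1/5$. Thus $Q_a(0,2)$ equals $r_{a,2}/5$ plus a number in $[0,33]$. Choose $r_{a,2}\in[595,760]$ so that $Q_a(0,2)=152$. By (2), the increments of $Q_a(\cdot,2)$ are at most $54/5$. Hence $Q_a(1,2)<164$ and $Q_a(2,2)<218$, so (1) also holds in state 2.

Finally, $\psi(j,1)=22,-1,-1$ would be required to be monotone for a threshold rule, whereas the table gives

$$
\psi(0,1)=-22,\qquad \psi(1,1)=1,\qquad \psi(2,1)=-1 .
$$

The optimal actions at $n=1,2,3$ are therefore $a,b,a$.

**(ii)** The Laplace transforms of $X$ and $X'$ differ at some $\gamma>0$. Label the two times $X_1,X_2$ so that $\varphi_i=\mathbb Ee^{-\gamma X_i}$ satisfy $\varphi_1>\varphi_2$, and put $X_3=X_2$. We have

$$
\sum_{k\ge1}\pi_k(X_1)\rho^k=\varphi_1-\mathbb Ee^{-\theta X_1},
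$$

which tends to $\varphi_1$ as $\lambda\to\infty$. We can therefore choose $\lambda$, and then $B\ge4$, so that

$$
\sum_{k=1}^{B-3}\pi_k(X_1)\rho^k>\varphi_2. \tag{7}
$$

Let the channel move as $1\to2\to3\to3$. Take $r_{a,3}=r_{b,3}=1$ and $r_{b,1}=r_{b,2}=0$.

*State 3.* The function $f(n)=n+\lambda/\gamma$ belongs to $\mathcal S$ and satisfies $f=D(1+f)$. By (3), $1+f\ge\varphi_2+T[X_2]f$. Hence $V(\cdot,3)=f$.

*State 2.* By (2) and (3), the function $(I-T[X_2])f$ is nonnegative and strictly increasing. Choose $r_{a,2}>0$ so that $\psi(1,2)=0$. Then $a$ is optimal at $j=0,1$, and $b$ is optimal at all $j\ge1$. Therefore

$$
\Delta V(1,2)=\Delta Q_a(0,2)\le\varphi_2,\qquad \Delta V(j,2)=1\quad(2\le j\le B-2).
$$

*State 1.* Put $F=(I-T[X_1])V(\cdot,2)$, which is nonnegative by (3). By (2) and (7),

$$
F(2)-F(1)\le\varphi_2-\sum_{k=1}^{B-3}\pi_k(X_1)\rho^k<0.
$$

Choose $r_{a,1}>0$ so that $F(2)<c_{a,1}<F(1)$. Since $\psi(\cdot,1)=F-c_{a,1}$, the fast point is strictly better with two packets, and the slow point is strictly better with three. ∎

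**Remark (three operating points).** Corollary 1(a) does not extend to three operating points. In the limiting instance of part (i), offer the zero time and both exponential times in both states. Give the rate-$1/4$ point the reward $133/4$ in state 1, and the rate-$4$ point the reward $66$ in state 2. By (3), each added point is dominated by a faster point with the same reward, so $V$ is unchanged. In state 1, the fastest point is then uniquely optimal at $n=2$ and is not optimal at $n=3$. The same perturbation gives an example with three state-independent exponential laws.

## VI. Conclusion

We have extended the threshold theorem of [1] to Markov channels and non-exponential transmission times. One threshold per state is optimal on any finite Markov channel when the times are a fixed regular pair plus a state-dependent overhead. It is also optimal on a nonnegatively correlated Gilbert–Elliott channel when, in each state, the slow time is the fast time plus an independent delay. The unrestricted statement is false, even for exponential times.

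Two questions are not settled here. The first is whether the stochastic order alone suffices in Theorem 1(i). The second is whether Theorem 1(iii) holds for all state-dependent regular pairs, such as uniform laws with arbitrary ordered endpoints.

## Appendix

### A. Proof of Lemma 1

Put $G=\max\{c_a+T_af,\;c_b+T_bf\}$, and define

$$
G_a=G-T_af=\max\{c_a,\;c_b+Kf\},\qquad G_b=G-T_bf=\max\{c_a-Kf,\;c_b\}.
$$

Then $G_a$ is nondecreasing and $G_b$ is nonincreasing. By (3) and $f\ge Zf$, we have $G_a-G_b=Kf\ge0$. Thus $G_a\ge G_b\ge0$.

Substituting $G=G_a+T_af$ in $T_bDG$ and $G=G_b+T_bf$ in $T_aDG$ gives

$$
KDG=\big(T_bDG_a-T_aDG_b\big)+\big(T_bDT_a-T_aDT_b\big)f. \tag{8}
$$

We show that both terms are nondecreasing.

**First term.** Let $(D_0g)(n)=g(\max\{n-1,0\})$, and let $e$ be the indicator function of $\{0\}$. Then $Dg=D_0g-(1-\rho)g(0)e$. Since $B\ge2$, we have $Ze=0$, and so $T_ue=\pi_0(Y_u)e$. The first term of (8) therefore equals

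$$
T_bD_0G_a-T_aD_0G_b-(1-\rho)\big[\pi_0(Y_b)G_a(0)-\pi_0(Y_a)G_b(0)\big]e .
$$

The functions $T_bD_0G_a$, $-T_aD_0G_b$ and $-e$ are nondecreasing. The bracket is nonnegative, because $\pi_0(Y_b)\ge\pi_0(Y_a)$ and $G_a(0)\ge G_b(0)\ge0$. Hence the first term is nondecreasing.

**Second term.** For $i,k\ge1$, the definitions give

$$
(Z^iDZ^kf)(n)=\rho^{i+k}f(\min\{n+i+k-1,\;B-1\}),
$$

which is symmetric in $i$ and $k$. When $T_a$ and $T_b$ are expanded in powers of $Z$, all terms with $i,k\ge1$ therefore cancel. So does the term $i=k=0$. What remains is

$$
(T_bDT_a-T_aDT_b)f=\sum_{k\ge1}d_k\,(DZ^k-Z^kD)f,
$$

where $d_k\ge0$ by (4). For each $k\ge1$,

$$
\big((DZ^k-Z^kD)f\big)(n)=
\begin{cases}
\rho^k\,(Zf-f)(\min\{k-1,B-2\}),&n=0,\\[2pt]
\rho^k\,\Delta f(B-2)\,\mathbf 1\{n+k\ge B\},&n\ge1.
\end{cases}
$$

Since $f\in\mathcal S$, this function is nonpositive at $0$, and it is nonnegative and nondecreasing on $n\ge1$. It is therefore nondecreasing, and so is the second term of (8). ∎

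### B. Proof of Lemma 2

Let $\varphi=\max_{u,h}\mathbb Ee^{-\gamma S_{u,h}}<1$, and put $\bar m_j=\max_{i\ge j}m_i\ge0$. For $1\le i\le B-2$, equation (1) gives

$$
\min_u\Delta Q_u(i-1,h)\le\Delta V(i,h)\le\max_u\Delta Q_u(i-1,h). \tag{9}
$$

By (2), the right side is at most $\varphi\,\bar m_{i-1}$. Averaging with $P$ yields $m_i\le\varphi\,\bar m_{i-1}$. This also holds for $i\ge B-1$, where $m_i=0$. Taking the maximum over $i\ge j$, we obtain

$$
\bar m_j\le\varphi\,\bar m_{j-1}\qquad(j\ge1).
$$

Now $\bar m_{j-1}=\max\{m_{j-1},\bar m_j\}$. If $\bar m_{j-1}>0$, then $\bar m_j<\bar m_{j-1}$, which forces $\bar m_{j-1}=m_{j-1}$. The same equality is trivial if $\bar m_{j-1}=0$. Thus $m_j=\bar m_j$ for all $j$, and this sequence is nonincreasing.

Suppose finally that all rewards are positive. Then $\Delta V(0,h)=(1-\rho)V(1,h)>0$ for every $h$. By (2) and the left inequality in (9),

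$$
\Delta V(i,h)\ge\min_u\pi_0(S_{u,h})\,\Delta U(i-1,h).
$$

Each $\pi_0(S_{u,h})$ is positive. Induction on $i$ now shows that $\Delta V(i,h)>0$ and $\Delta U(i,h)>0$ for all $h$ and all $i\le B-2$. ∎
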